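\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Inner Problem of Adversarial Matrix Completion\\ under Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case perturbation for matrix completion with squared loss has a closed form when the budget is measured in the Frobenius norm. We ask what happens for the trace norm, the spectral norm and the other Schatten $p$-norms. Firstly, we show that the problem is NP-hard for every $p\neq 2$. Secondly, we determine how well it can be approximated. For $p<2$ there is a polynomial-time approximation scheme, but no fully polynomial one. For $p>2$ the smallest relative error achievable in polynomial time is $\Theta(1-2/p)$, with constants that do not depend on $p$. The lower bounds assume only $\mathrm{P}\neq\mathrm{NP}$. Thirdly, we prove that the same classification holds for finding the adversarially trained model itself. We also give, for all $p$, a closed-form attack that reaches two thirds of the optimal loss.
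\end{abstract}

\section{Introduction}

Adversarial training fits a model against the most damaging perturbation of the data within a given budget. Each training step calls for a maximization over a norm ball, so it matters for which norms this inner problem can be solved. \citet{MBH} give exact solutions for a range of models. Their formulas for linear regression and linear classification hold for any norm. For matrix completion they cover two norms, Frobenius and entry-wise $\ell_\infty$.

Both of these norms treat a matrix as a list of numbers and ignore its rows and columns. The norms that describe structured corruption are different. A trace norm budget models a low-rank bias, and a spectral norm budget models noise that is small in every direction. We therefore ask: \emph{for which Schatten norms can the inner problem of matrix completion be solved, and how closely can it be approximated for the others?}

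The answer depends on one number,
\[
\kappa=\max\{0,\,1-2/p\}.
\]
Let $\alpha(p)$ be the supremum of the fractions of the optimal loss that a polynomial-time attack can guarantee. We prove that, if $\mathrm{P}\neq\mathrm{NP}$, then
\begin{equation}\label{eq:main}
c_0\,\kappa\;\le\;1-\alpha(p)\;\le\;\min\{1/3,\;5\kappa\}\qquad(1\le p\le\infty)
\end{equation}
for an absolute constant $c_0>0$, and that the exact problem is tractable only at $p=2$. Table~\ref{tab:results} lists the results.

\begin{table}[t]
\caption{The inner problem of matrix completion with squared loss and a Schatten $p$-norm budget. PTAS and FPTAS stand for polynomial-time and fully polynomial-time approximation scheme.}
\label{tab:results}
\centering\footnotesize
\begin{tabular}{@{}lp{1.7in}p{1.75in}p{1.6in}@{}}
\toprule
Norm & Prior results & Our solution & Our lower bound\\
\midrule
Any $p$ & -- & Closed form with ratio $2/3$, Theorem~\ref{thm:closed} & --\\[2pt]
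$p=2$ & Exact closed form \citep{MBH} & -- & --\\[2pt]
$2<p\le\infty$ & Constant factors for general quadratic forms \citep{NRV,BLN} & Convex program with ratio $1-O(\kappa)$, Theorem~\ref{thm:convex} & Ratio $1-c_0\kappa$ is NP-hard, Theorem~\ref{thm:hardbig}\\[2pt]
$1\le p<2$ & -- & PTAS, Theorem~\ref{thm:ptas} & NP-hard, no FPTAS, Theorem~\ref{thm:hardsmall}\\
\bottomrule
\end{tabular}
\end{table}

From the \emph{robust optimization} side, the closest work besides \citet{MBH} is that of \citet{BC}. They study when a robust matrix completion problem equals a regularized one, for uncertainty that acts on the model through a linear map. The known hardness results for low-rank completion \citep{Peeters96,HMRW} come from a rank constraint. Our training problem has no such constraint and is convex.

From the \emph{approximation algorithms} side, the inner problem maximizes a convex quadratic function over a Schatten ball. For general quadratic forms, constant factors are known for the spectral norm \citep{NRV} and for $2<p<\infty$ \citep{BLN}. For general positive semidefinite forms on the spectral ball, beating $1/2$ is NP-hard \citep{BRS}. On the complex trace norm ball, the general problem is the best separable state problem, which has no PTAS under the exponential time hypothesis \citep{HM}. Our ratios are better than these barriers allow for general forms. Conversely, the general lower bounds do not apply here. Our quadratic part is a sum of squares of entries, and by itself it is maximized by a matching. Hardness arises only from its interaction with the residual.

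\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A closed form for all $p$:} The adversarial loss equals, within a factor $3/2$, the squared loss plus a dual-norm penalty on the residual plus a constant given by a maximum matching of the observed entries.
\item \textbf{Matching bounds for $p>2$:} A convex program has relative error $O(1-2/p)$. Improving this order is NP-hard, even with at most nine observed entries in each row and column.
\item \textbf{An approximation scheme for $p<2$:} Any fixed accuracy is achievable in polynomial time, for every observation pattern and without incoherence assumptions. Inverse polynomial accuracy is NP-hard.
\item \textbf{Training:} Both the algorithms and the lower bounds carry over to the outer problem. The lower bounds apply to every training method, including those that never compute an attack.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

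Let $X\in\R^{m\times n}$ be observed on a nonempty set $\cP\subseteq[m]\times[n]$, and let $Y\in\R^{m\times n}$ be the model.

\paragraph{Notation:} $A_{\cP}$ is the matrix $A$ with its unobserved entries set to zero, and $A_{\cP^c}=A-A_{\cP}$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\norm{A}_p$ is their $\ell_p$ norm. Thus $\norm{A}_1$, $\norm{A}_2=\norm{A}_F$ and $\norm{A}_\infty$ are the trace, Frobenius and spectral norms. A \emph{contraction} is a matrix with $\norm{A}_\infty\le1$. For vectors, $\norm{\cdot}$ is the Euclidean norm. We write $1/p+1/q=1$ and $N=\max\{m,n\}$. A \emph{matching} is a subset of $\cP$ with at most one entry in each row and column, and $\nu$ is the largest size of a matching.

\begin{definition}[Inner problem]
Given the residual $R=(X-Y)_{\cP}$ and a budget $\epsilon>0$, let
\begin{equation}\label{eq:loss}
\ell(\Delta)=\sum_{(i,j)\in\cP}(X_{ij}+\Delta_{ij}-Y_{ij})^2
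=\norm{R}_F^2+2\ip{R}{\Delta}+\norm{\Delta}_F^2-\norm{\Delta_{\cP^c}}_F^2 .
\end{equation}
A matrix $\Delta\in\R^{m\times n}$ is \emph{feasible} if $\norm{\Delta}_p\le\epsilon$, and $L(R)$ is the maximum of $\ell$ over feasible matrices. An \emph{$\alpha$-attack} is a feasible $\Delta$ with $\ell(\Delta)\ge\alpha L(R)$.
\end{definition}

\begin{definition}[Training problem]
For $\lambda\ge0$, let $\Phi_\lambda(Y)=L((X-Y)_{\cP})+\lambda\norm{Y}_1$ and $\phi(\lambda)=\min_Y\Phi_\lambda(Y)$. A model $Y$ is \emph{$\beta$-optimal} if $\Phi_\lambda(Y)\le\beta\phi(\lambda)$.
\end{definition}

These are the problems of \citet{MBH}, with the Schatten norm as the constraint. The exponent $p$ is a fixed rational number or $\infty$. Inputs are rational and algorithms are deterministic.

We describe algorithms and reductions using real powers and singular value decompositions. Rounding these is harmless. Indeed, $\sqrt{\ell}$ is $1$-Lipschitz in $R$ and in $\Delta$ for the Frobenius norm. Theorem~\ref{thm:closed} gives $L(R)\ge\norm{R}_F^2+L(0)$ and $L(0)\ge\epsilon^2$. In particular, multiplying $\epsilon$ by $1+\xi$ multiplies $\sqrt{L(R)}$ by at most $1+\xi$. So polynomially many bits make the relative error exponentially small, and approximation ratios are stated up to this error. All gaps in our reductions are at least inverse polynomial.

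\section{Warm Up}\label{sec:warm}

We begin by maximizing the linear and quadratic parts of Eq.~\eqref{eq:loss} separately. The quadratic part is controlled by $\nu$.

\begin{lemma}\label{lem:rank}
Some optimal $\Delta$ has rank at most $\nu$.
\end{lemma}

Let $\Delta_1$ be a feasible matrix with $\ip{R}{\Delta_1}=\epsilon\norm{R}_q$, obtained from a singular value decomposition of $R$. This is the dual-norm attack that \citet{MBH} use for linear models. Let $M$ be the indicator matrix of a maximum matching if $p\ge2$, and of a single observed entry if $p<2$. Replace $M$ by $-M$ if necessary, so that $\ip{R}{M}\ge0$. Put $\Delta_2=\epsilon M/\norm{M}_p$.

\begin{theorem}\label{thm:closed}
Let $1\le p\le\infty$ and $\bar L=\norm{R}_F^2+2\epsilon\norm{R}_q+\epsilon^2\nu^{\kappa}$. Then
\[
\tfrac23\,\bar L\;\le\;\max\{\ell(\Delta_1),\ell(\Delta_2)\}\;\le\;L(R)\;\le\;\bar L .
\]
Moreover, $L(0)=\epsilon^2\nu^\kappa$ and $L(R)\ge\norm{R}_F^2+L(0)$.
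\end{theorem}

The attack $\Delta_1$ attains $\bar L$ when $p=2$ and $R\neq0$. A suitable choice of $\Delta_1$ also attains it when $p\in\{1,\infty\}$ and all entries are observed. For the trace and spectral norms, the hardness below is therefore caused by the missing entries.

\section{Main Results}\label{sec:main}

\subsection{A Convex Program for $p>2$}

Let $2<p<\infty$, and rescale $R$ and $\epsilon$ by a common factor so that $\epsilon^p=\nu$. The only term of Eq.~\eqref{eq:loss} that is not concave is $\norm{\Delta}_F^2$. It cannot be treated as nearly constant on the boundary of the ball, where it varies by a factor $\min\{m,n\}^{\kappa}$. Instead we replace it by a concave function that charges for large singular values. Define
\[
\psi(x)=\begin{cases}0,&0\le x\le1,\\ \frac2p x^p-x^2+\kappa,&x\ge1,\end{cases}
\qquad
\Psi(\Delta)=\sum_i\psi(\sigma_i(\Delta)),
\]
and
\begin{equation}\label{eq:G}
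G(\Delta)=\norm{R}_F^2+2\ip{R}{\Delta}+\nu-\Psi(\Delta)-\norm{\Delta_{\cP^c}}_F^2 .
\end{equation}
We maximize $G$ and then spend any unused budget on the matching $M$.

\begin{theorem}\label{thm:convex}
The function $G$ is concave. Let $\Delta_0$ maximize $G$ over the feasible set, and let $\beta\ge0$ be the largest number for which $\Delta_3=\Delta_0+\beta M$ is feasible. Then $\Delta_3$ is a $(1-2(p-2))$-attack, and it is computable in polynomial time. Consequently, a $\max\{2/3,\,1-5\kappa\}$-attack is computable in polynomial time for every $2<p\le\infty$.
\end{theorem}

\begin{proof}
The function $\psi$ is continuously differentiable, nondecreasing and convex. A convex function of a vector that is invariant under permutations and sign changes gives a convex function of a matrix when applied to its singular values \citep{Lewis}. Hence $\Psi$ is convex and $G$ is concave. We find $\Delta_0$ by the ellipsoid method \citep{GLS} and $\beta$ by bisection.

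For all $x\ge0$,
\begin{equation}\label{eq:sandwich}
\tfrac2p x^p\;\le\;x^2+\psi(x)\;\le\;\tfrac2p x^p+\kappa .
\end{equation}
For $x\le1$ the right inequality is Young's inequality, and for $x\ge1$ it is an equality. Also,
\[
G(\Delta)-\ell(\Delta)=\nu-\sum_i\big(\sigma_i(\Delta)^2+\psi(\sigma_i(\Delta))\big).
\]
For an optimal $\Delta$ of rank at most $\nu$, the sum is at most $\frac2p\nu+\kappa\nu=\nu$. Thus $G(\Delta_0)\ge L(R)$. Since $\norm{\Delta_3}_p^p=\nu$, the left inequality of Eq.~\eqref{eq:sandwich} gives $\ell(\Delta_3)\ge G(\Delta_3)-\kappa\nu$.

It remains to compare $G(\Delta_3)$ with $G(\Delta_0)$. Adding $\beta M$ does not change the unobserved entries and does not decrease $\ip{R}{\Delta}$. For $x\ge1$,
\[
0\le\psi'(x)=2x^{p-1}(1-x^{2-p})\le2(p-2)x^{p-1}\ln x\le\tfrac2e(p-2)x^p ,
\]
and $\psi'(x)=0$ for $x\le 1$. As $\norm{M}_\infty=1$, each $\sigma_i(\Delta_0+bM)$ is $1$-Lipschitz in $b$. The matrices $\Delta_0+bM$ with $0\le b\le\beta$ are feasible, so $\Psi(\Delta_0+bM)$ has Lipschitz constant at most $\frac2e(p-2)\nu$ on this interval. Finally, $\norm{M}_p=\epsilon$ implies $\beta\le2$. Therefore
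\[
\ell(\Delta_3)\ge L(R)-\Big(\kappa+\tfrac4e(p-2)\Big)\nu\ge\big(1-2(p-2)\big)L(R),
\]
where we used $\kappa\le(p-2)/2$, $\frac12+\frac4e<2$ and $L(R)\ge L(0)=\nu$.

If $\kappa\le1/15$, then $p\le15/7$ and $2(p-2)=2p\kappa\le5\kappa$. Otherwise $2/3\ge1-5\kappa$. Together with Theorem~\ref{thm:closed}, this proves the last claim.
\end{proof}

\subsection{A Matching Lower Bound for $p>2$}

The error of Theorem~\ref{thm:convex} has the best possible order.

\begin{theorem}\label{thm:hardbig}
There is an absolute constant $c_0>0$ such that, for every $2<p\le\infty$, computing a $(1-c_0\kappa)$-attack is NP-hard. This holds even if every row and column has at most nine observed entries.
\end{theorem}

When $R$ is small, a good attack is close to a matrix with orthonormal rows that vanishes outside $\cP$. We use $R$ to fix some of these rows. Each remaining row represents a clause and must choose one of its literals. Two choices are orthogonal exactly when they are consistent. Orthogonality constraints were also used to encode NP-hard problems by \citet{Peeters96} and \citet{HMRW}.

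\subsection{An Approximation Scheme for $p<2$}

\begin{theorem}\label{thm:ptas}
Let $1\le p<2$. For every fixed $\eta>0$, a $(1-\eta)$-attack is computable in polynomial time. The degree of the polynomial is at most $(2/\eta)^{O(1/(2-p))}$ for $\eta<1$.
\end{theorem}

For $p<2$, an attack of bounded rank is nearly optimal, so we look for its left and right factors. We guess a small sample that represents the right factor and compute a best response to it. This follows the exhaustive sampling method of \citet{AKK} and its versions for games and operator norms \citep{LMM,BH}. The sampling estimate is Maurey's \citep{Pisier}.

The obstacle is that a best response may put all its weight on the few rows where the sample is misleading. A union bound over the rows needs $\log m$ samples and gives only quasi-polynomial time. We avoid it as follows. Rows in which the attack is much heavier than the residual contribute almost nothing to the linear term. The quadratic term is linear in the outer products of the rows, so the weight of these heavy rows can be moved onto a constant number of them. We guess those rows. All other rows then obey known bounds, and a sample of constant size suffices.

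\subsection{Hardness for $p<2$}

\begin{theorem}\label{thm:hardsmall}
For every $1\le p<2$ there is $c_p>0$ such that computing a $(1-c_pN^{-14})$-attack is NP-hard. This holds even if all observed entries of $R$ are equal. In particular, there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

Here a small residual forces the optimal attack to be close to a rank-one matrix on a fully observed submatrix, and the loss reveals the largest area of such a submatrix.

Theorems~\ref{thm:convex}--\ref{thm:hardsmall}, together with the closed form for $p=2$, prove Eq.~\eqref{eq:main} and the classification stated in the introduction.

\section{Implications}\label{sec:impl}

\subsection{Training with Approximate Attacks}

Each attack gives a convex lower bound on $\Phi_\lambda$ that is nearly tight at the current model. The standard cutting-plane argument then applies.

\begin{theorem}\label{thm:train}
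Suppose that $\alpha$-attacks are computable in polynomial time. Then for $\xi\in(0,1)$, a $(1+\xi)/\alpha$-optimal model is computable in time polynomial in the input size and $\log(1/\xi)$. Hence training has a PTAS for $p<2$, and for $p>2$ it can be approximated within $(1+\xi)\min\{3/2,\,1+8\kappa\}$.
\end{theorem}

\subsection{Hardness of Training}

Hardness of evaluating an objective does not by itself make the minimizer hard to find. For example, $Y=X$ is optimal when $\lambda=0$. We show that training is nevertheless as hard to approximate as the inner problem.

\begin{theorem}\label{thm:trainhard}
The following tasks are NP-hard under polynomial-time Turing reductions, with $\lambda\in(0,4]$ as part of the input:
\begin{enumerate}
\item for $2<p\le\infty$, finding a $(1+c_1\kappa)$-optimal model, where $c_1>0$ is an absolute constant;
\item for $1\le p<2$, finding a $(1+1/\mathrm{poly}(N))$-optimal model, for a suitable polynomial.
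\end{enumerate}
The algorithm is asked to output only the model, and not its objective value.
\end{theorem}

\begin{proof}[Proof sketch]
The value $\phi(0)$ is known from Theorem~\ref{thm:closed}, and the slope of $\phi$ at $\lambda$ is the trace norm of the trained model. Summing trace norms along the regularization path therefore recovers $\phi(4)$. This value separates the yes and no instances of both reductions. Appendix~\ref{app:impl} has the full proof.
\end{proof}

\section{Concluding Remarks}

Unless $\mathrm{P}=\mathrm{NP}$, the Frobenius norm is the only Schatten norm for which adversarial matrix completion can be solved exactly in polynomial time. For both attack and training, the unavoidable relative error has order $\max\{0,1-2/p\}$. We have not determined the constant in this order, and our $c_0$ is very small. The closed form and the convex program are simple to implement, while the PTAS is of theoretical interest only. Our hard patterns are worst-case, and the complexity for uniformly random $\cP$ remains open.

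\appendix

\section{Proofs of Section~\ref{sec:warm}: Warm Up}

\subsection{Proof of Lemma~\ref{lem:rank}}
\begin{proof}
Let $\Delta$ be optimal and $Z=R+\Delta_{\cP}$, which is nonzero. A nonzero minor of $Z$ has a nonzero term in its expansion, and this term is a matching. So $Z$ has rank at most $\nu$. Let $\Pi$ be the orthogonal projection onto its column space. Then $\Pi\Delta$ is feasible and has rank at most $\nu$. Moreover,
\[
\ip{R+(\Pi\Delta)_{\cP}}{Z}=\ip{R}{Z}+\ip{\Delta}{\Pi Z}=\norm{Z}_F^2 .
\]
By Cauchy--Schwarz, $\ell(\Pi\Delta)\ge\norm{Z}_F^2=\ell(\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}
\begin{proof}
A feasible $\Delta$ of rank at most $\nu$ satisfies $\norm{\Delta}_F^2\le\epsilon^2\nu^\kappa$ and $\ip{R}{\Delta}\le\epsilon\norm{R}_q$. Lemma~\ref{lem:rank} thus gives $L(R)\le\bar L$. Since $\Delta_2$ is supported on $\cP$ and $\ip{R}{\Delta_2}\ge0$, we have $\ell(\Delta_2)\ge\norm{R}_F^2+\epsilon^2\nu^\kappa$. These two bounds prove the statements about $L(0)$. The inequality $\norm{A+B}_F^2\ge4\ip{A}{B}$ gives $\ell(\Delta_1)\ge4\epsilon\norm{R}_q$. Therefore
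\[
\bar L\le\tfrac12\ell(\Delta_1)+\ell(\Delta_2)\le\tfrac32\max\{\ell(\Delta_1),\ell(\Delta_2)\}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:main}: Main Results}\label{app:main}

Both reductions produce an instance $(\cP,R,\epsilon)$ and numbers $T,g,\Lambda>0$, with $T\le\Lambda$ and $L(R)\le\Lambda$, for which it is NP-hard to distinguish the following cases:
\begin{description}
\item[(Yes)] Some feasible $\Delta$ supported on $\cP$ has $\ell(\Delta)\ge T$ and $\norm{R+\Delta}_\infty\le2$.
\item[(No)] $L(R)\le T-g$.
\end{description}
A $(1-g/(2\Lambda))$-attack has loss at least $T-g/2$ in the first case, so it distinguishes them. The bound on $\norm{R+\Delta}_\infty$ is needed only for Theorem~\ref{thm:trainhard}. Since the attack in (Yes) is supported on $\cP$, Theorems~\ref{thm:hardbig} and~\ref{thm:hardsmall} also hold if the adversary must leave the unobserved entries at zero.

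\subsection{Proof of Theorem~\ref{thm:hardbig}}

\paragraph{The formula.} Consider formulas in which each clause has three literals on distinct variables and each variable occurs exactly five times. \citet[Proposition 2.1.2]{Feige} shows that, for some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

As in \citet{Tovey}, replace the five occurrences of each variable $x$ by new variables $x_1,\dots,x_5$, and add the clauses $\neg x_i\vee x_{i+1}$ with indices modulo $5$. If the new formula has $d$ variables, then it has $4d/3$ clauses, of which $d/3$ come from the old formula. Each literal occurs at most twice, and two distinct clauses share at most one variable.

Satisfiability is preserved. If an assignment violates $b$ new clauses, then setting $x=x_1$ violates at most $5b$ old clauses, because each variable whose copies disagree has a violated cycle clause. Put $m=2d+4d/3$ and $n=4d\ge m$. Then, for an absolute constant $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable new formulas from those in which every assignment violates at least $\delta m$ clauses.

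\paragraph{The instance.} In $\R^4$, let
\begin{align*}
f_1&=\tfrac1{\sqrt3}(1,0,-1,-1),& a_1&=\tfrac1{\sqrt3}(1,1,1,0),& b_1&=\tfrac1{\sqrt6}(2,0,1,1),\\
f_2&=\tfrac1{\sqrt3}(0,1,-1,1),& a_2&=\tfrac1{\sqrt3}(1,-1,0,1),& b_2&=\tfrac1{\sqrt6}(0,2,1,-1).
\end{align*}
Both $\{f_1,f_2,a_1,a_2\}$ and $\{f_1,f_2,b_1,b_2\}$ are orthonormal bases, and $|\ip{a_i}{b_j}|=1/\sqrt2$ for all $i,j$. Call $a_1,a_2$ \emph{partners}, and likewise $b_1,b_2$. Each of these four vectors has exactly one zero coordinate. In that coordinate, its partner has absolute value at least $1/\sqrt3$.

Each variable $v$ gets a block of four columns and two \emph{variable rows}. Each clause gets one \emph{clause row}. Define $Q\in\R^{m\times n}$ by placing $f_1$ and $f_2$ in the two rows and the block of each variable, with zeros elsewhere.

For each variable $v$ of a clause $C$, define $w_{Cv}\in\R^n$, supported on block $v$, as follows. The positive occurrences of $v$ receive distinct vectors from $\{a_1,a_2\}$, and the negative occurrences receive distinct vectors from $\{b_1,b_2\}$. The set $\cP$ consists of the support of $Q$ and, in each clause row $C$, the supports of the vectors $w_{Cv}$. Each row has at most nine observed entries and each column at most five. Set
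\[
\gamma=\frac{\delta}{2800},\qquad t=\frac{\gamma\kappa}{4},\qquad R=tQ,\qquad\epsilon=m^{1/p},
\]
\[
T=m+4td+2t^2d,\qquad g=\frac{t\gamma m}{2},\qquad\Lambda=2m .
\]
Every feasible $\Delta$ has $\norm{\Delta}_F^2\le m$, and $\norm{Q}_F^2=2d\le m$. So $T$ and $L(R)$ are at most $(1+t)^2m\le\Lambda$.

\begin{lemma}\label{lem:decode}
Suppose that every assignment violates at least $\delta m$ clauses. Then every $O\in\R^{m\times n}$ with orthonormal rows satisfies
\[
D(O):=2\big(2d-\ip{Q}{O}\big)+\norm{O_{\cP^c}}_F^2\ge\gamma m .
\]
\end{lemma}

\begin{proof}
Let $Q_1$ and $O_1$ consist of the variable rows of $Q$ and $O$. Let $O_2$ consist of the clause rows $o_C$ of $O$. Since $O_1O_2^\top=0$ and $O_2$ is a contraction,
\[
2\big(2d-\ip{Q}{O}\big)=\norm{Q_1-O_1}_F^2\ge\norm{(Q_1-O_1)O_2^\top}_F^2=\sum_C\norm{Q_1o_C}^2 .
\]
Let $D_C$ be $\norm{Q_1o_C}^2$ plus the sum of squares of the unobserved entries of $o_C$. Then $\sum_CD_C\le D(O)$.

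Let $\bar o_C=\sum_{v\in C}x_{Cv}w_{Cv}$ be the orthogonal projection of $o_C$ onto the span of the $w_{Cv}$. We claim that
\begin{equation}\label{eq:seven}
\norm{o_C-\bar o_C}^2\le7D_C .
\end{equation}
We check this block by block. A block $v\notin C$ is entirely unobserved in row $C$, so its squared norm is counted in $D_C$. In a block $v\in C$, write the part of $o_C$ as $z=x_{Cv}w+yw'+f$. Here $w$ is the block of $w_{Cv}$, $w'$ is its partner, and $f\in\operatorname{span}\{f_1,f_2\}$. Let $j$ be the zero coordinate of $w$. The block contributes $z_j^2+\norm{f}^2$ to $D_C$. From $z_j=yw'_j+(f)_j$ we get $|y|\le\sqrt3(|z_j|+\norm f)$. Hence $y^2+\norm f^2\le7(z_j^2+\norm f^2)$, which proves Eq.~\eqref{eq:seven}.

Call $C$ \emph{good} if $\norm{o_C-\bar o_C}\le1/20$. A good clause has at most three variables and $\sum_vx_{Cv}^2\ge399/400$. So it has a variable $v$ with $|x_{Cv}|>1/2$, and we let it select the corresponding literal. Suppose that good clauses $C$ and $C'$ select opposite literals of $v$. They share no other variable, so
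\[
|\ip{\bar o_C}{\bar o_{C'}}|=\frac{|x_{Cv}x_{C'v}|}{\sqrt2}>\frac1{4\sqrt2}>\frac1{10}.
\]
On the other hand, $\ip{o_C}{o_{C'}}=0$ and goodness give $|\ip{\bar o_C}{\bar o_{C'}}|\le1/10$, a contradiction.

Thus one assignment satisfies all good clauses, and at least $\delta m$ clauses are not good. Summing Eq.~\eqref{eq:seven} over them gives $7D(O)\ge\delta m/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardbig}]
Suppose that the formula has a satisfying assignment. Choose a true literal in each clause $C$, say on the variable $v$, and put $w_{Cv}$ in row $C$ of $Q$. Two clauses that choose the same variable choose the same literal, so they receive partners. The resulting matrix $O$ therefore has orthonormal rows. It is feasible and supported on $\cP$. Also $\ell(O)=T$ and $\norm{R+O}_\infty=1+t\le2$. This is (Yes).

Now suppose that every assignment violates at least $\delta m$ clauses, and let $\Delta$ be feasible. Write $\Delta=A\operatorname{diag}(s)B^\top$ with $s\ge0$, $A\in\R^{m\times m}$ orthogonal and $B^\top B=I_m$. Put $O=AB^\top$ and $r^2=\norm{\Delta-O}_F^2=\sum_i(s_i-1)^2$. We have
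\begin{equation}\label{eq:stable}
m-\norm{\Delta}_F^2\ge\kappa r^2 .
\end{equation}
For $p=\infty$, this follows from $1-x^2\ge(1-x)^2$ on $[0,1]$. For finite $p$, Bernoulli's inequality $x^{p-1}\ge1+(p-1)(x-1)$, multiplied by $x\ge0$, rearranges to
\[
1-x^2\ge\kappa(x-1)^2+\tfrac2p(1-x^p).
\]
Summing over $x=s_i$ and using $\sum_is_i^p\le m$ gives Eq.~\eqref{eq:stable}.

By Eqs.~\eqref{eq:loss} and~\eqref{eq:stable},
\[
T-\ell(\Delta)\ge2t\big(2d-\ip{Q}{O}\big)-2t\ip{Q}{\Delta-O}+\kappa r^2+\norm{\Delta_{\cP^c}}_F^2 .
\]
We bound
\[
2t\ip{Q}{\Delta-O}\le2t\sqrt m\,r\le\frac\kappa2r^2+\frac{2t^2m}{\kappa}.
\]
Since $t\le\kappa/4$, we also have
\[
t\norm{O_{\cP^c}}_F^2\le2t\norm{\Delta_{\cP^c}}_F^2+2tr^2\le\norm{\Delta_{\cP^c}}_F^2+\frac\kappa2r^2 .
\]
Combining these with Lemma~\ref{lem:decode},
\[
T-\ell(\Delta)\ge tD(O)-\frac{2t^2m}{\kappa}\ge t\gamma m-\frac{t\gamma m}{2}=g .
\]
This is (No). As $g/(2\Lambda)=\gamma^2\kappa/32$, any $c_0\le\gamma^2/32$ works.
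\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}

We first show that one factor of an attack of bounded rank can be optimized when the other is fixed. The rows of $U\in\R^{m\times k}$ are denoted by $u_i\in\R^k$.

\begin{lemma}\label{lem:dp}
Fix $k$ and $\eta\in(0,1)$. Let $B\in\R^{m\times k}$ with $\norm{B}_F\le a$, let $G_1,\dots,G_m$ be symmetric $k\times k$ contractions, and let $\rho_1,\dots,\rho_m\ge0$. Then
\begin{equation}\label{eq:F}
F(U)=2\ip{B}{U}+\sum_iu_i^\top G_iu_i
\end{equation}
can be maximized within $\eta(1+a^2)$ over the contractions $U$ with $\norm{u_i}^2\le\rho_i$ for all $i$, using $(2mk/\eta)^{O(k^2)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Put $\zeta=\eta/(6k)$ and $h=\zeta/(mk)$. Given an admissible $U$, round the entries of $(1-\zeta)U$ toward zero to multiples of $h$, and call the result $U'$. Row norms do not increase, and $\norm{U'}_\infty\le1-\zeta+h\sqrt{mk}\le1$. So $U'$ is admissible. Also $\norm{U-U'}_F\le2\zeta\sqrt k$, which gives
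\[
|F(U)-F(U')|\le(2a+2\sqrt k)\,2\zeta\sqrt k\le4\zeta k(1+a)\le\eta(1+a^2).
\]
It thus suffices to optimize over admissible matrices with entries in $h\mathbb Z\cap[-1,1]$. We do this exactly by dynamic programming over the rows. The state after row $j$ is $\sum_{i\le j}u_iu_i^\top$, whose entries lie in $h^2\mathbb Z\cap[-1,1]$. For each state we store the best partial value of $F$. At the end we take the best state that is $\preceq I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
We compute a $(1-10\eta)$-attack for rational $\eta\in(0,1/10)$, which suffices. Rescale so that $\epsilon=1$, and write $a=\norm{R}_F$ and $L=L(R)$. Theorem~\ref{thm:closed} handles $a=0$ and gives $L\ge1+a^2\ge2a$. Let $\mu_i$ be the squared norm of row $i$ of $R$ divided by $a^2$. Let $R^j$ be column $j$ of $R$, and let $r_j=R^j/\norm{R^j}$, with $r_j=0$ for a zero column. Set
\[
k=\big\lceil\eta^{-2p/(2-p)}\big\rceil,\qquad K=k^2/\eta^2,\qquad s=\big\lceil25(k^2+K)^2/\eta^2\big\rceil .
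\]
Fix an $s^{-1/2}$-net $\mathcal N$ inside the unit ball of $\R^k$. For $H\subseteq[m]$, put $\rho_i=1$ if $i\in H$ and $\rho_i=K\mu_i$ otherwise. Let $\cK_H$ be the set of $m\times k$ contractions with $\norm{u_i}^2\le\rho_i$ for all $i$.

\paragraph{The algorithm.} Enumerate all choices of
\begin{itemize}
\item a nonnegative diagonal $k\times k$ matrix $\Sigma$ with entries in $(\eta/k)\mathbb Z$ and $\norm{\Sigma}_p\le1$;
\item a set $H\subseteq[m]$ with $|H|\le k^2$;
\item pairs $(j_l,y_l)$ and $(j'_l,y'_l)$ in $[n]\times\mathcal N$, for $l\in[s]$.
\end{itemize}
For each choice, let $\hat F$ be the function in Eq.~\eqref{eq:F} with coefficients
\begin{equation}\label{eq:hat}
\hat B=\frac as\sum_{l=1}^s r_{j'_l}\,(y'_l)^\top,\qquad
\hat G_i=\frac1s\sum_{l:\,(i,j_l)\in\cP}y_ly_l^\top .
\end{equation}
Use Lemma~\ref{lem:dp} to find a near-maximizer $\hat U$ of $\hat F$ on $\cK_H$. Use it again, with rows and columns exchanged and all row bounds equal to $1$, to find a near-maximizer $\hat V$ of $V\mapsto\ell(\hat U\Sigma V^\top)$ over $n\times k$ contractions. Step~1 below shows that this function has the required form. Return the best matrix $\hat U\Sigma\hat V^\top$ found.

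Every candidate is feasible. For fixed $\eta$ there are $O(m^{k^2}n^{2s})$ choices, which gives the stated running time. We now exhibit one good choice.

\paragraph{Step 1: bounded rank.} The singular values of an optimal attack satisfy
\[
\sum_{i>k}\sigma_i^2\le\sigma_{k+1}^{2-p}\le k^{-(2-p)/p}\le\eta^2 .
\]
Delete those with $i>k$, and round the others down to multiples of $\eta/k$. The attack moves by at most $2\eta$ in Frobenius norm. This gives an enumerated $\Sigma$ and contractions $U^\star,V^\star$, padded with zero columns if necessary, such that
\[
\ell(U^\star\Sigma V^{\star\top})\ge(\sqrt L-2\eta)^2\ge(1-4\eta)L .
\]
Let $W=V^\star\Sigma$ have rows $w_j$. Since $p\le 2$, we have $\sum_j\norm{w_j}^2\le\norm{\Sigma}_F^2\le1$. For every $U$ we have $\ell(UW^\top)=a^2+F(U)$, where $F$ has coefficients
\[
B=RW,\qquad G_i=\sum_{j:\,(i,j)\in\cP}w_jw_j^\top .
\]
Each $G_i$ is a contraction, and the rows $b_i$ of $B$ satisfy $\norm{b_i}^2\le a^2\mu_i$.

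\paragraph{Step 2: few heavy rows.} Let $H_0=\{i:\norm{u_i^\star}^2>K\mu_i\}$. Then $\sum_{i\in H_0}\mu_i\le k/K$. By Cauchy--Schwarz, every contraction $U$ satisfies
\begin{equation}\label{eq:heavy}
\Big|\sum_{i\in H_0}\ip{b_i}{u_i}\Big|\le a\sqrt{k/K}\,\sqrt k=\eta a .
\end{equation}
Consider the linear program
\[
\max_{x\ge0}\ \sum_{i\in H_0}x_i\,u_i^{\star\top}G_iu_i^\star
\qquad\text{such that}\qquad
\sum_{i\in H_0}x_i\,u_i^\star u_i^{\star\top}=\sum_{i\in H_0}u_i^\star u_i^{\star\top}.
\]
The all-ones vector is feasible. The feasible set is bounded, as is seen by taking traces. There are at most $k^2$ equations, so an optimal vertex $x$ has support $H$ of size at most $k^2$.

Obtain $U^\circ$ from $U^\star$ by multiplying row $i$ by $\sqrt{x_i}$ for each $i\in H_0$. Then $U^{\circ\top}U^\circ=U^{\star\top}U^\star$, and so $U^\circ\in\cK_H$. The quadratic part of $F$ has not decreased. By Eq.~\eqref{eq:heavy},
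\[
F(U^\circ)\ge F(U^\star)-4\eta a\ge F(U^\star)-2\eta L .
\]

\paragraph{Step 3: a sample of constant size.} For $w_j\ne0$, let $z_j=w_j/\norm{w_j}$. Draw all $2s$ pairs independently. Let $(j_l,y_l)$ equal $(j,z_j)$ with probability $\norm{w_j}^2$. Let $(j'_l,y'_l)$ equal $(j,z_j)$ with probability $\norm{R^j}\norm{w_j}/a$. In both cases the probabilities sum to at most $1$, and we assign the rest to the pair $(1,0)$.

Then $\hat B$ and $\hat G_i$ in Eq.~\eqref{eq:hat} have means $B$ and $G_i$. They are averages of $s$ independent terms of Frobenius norm at most $a$ and $1$, respectively. Their expected Frobenius errors are therefore at most $a/\sqrt s$ and $1/\sqrt s$. Moving each vector to a nearest point of $\mathcal N$ adds at most $a/\sqrt s$ and $2/\sqrt s$.

For all $U\in\cK_H$ simultaneously,
\[
|F(U)-\hat F(U)|\le2\sqrt k\,\norm{B-\hat B}_F+\sum_i\rho_i\norm{G_i-\hat G_i}_F .
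\]
Since $\sum_i\rho_i\le k^2+K$, the right side has expectation at most
\[
\frac{4\sqrt k\,a+3(k^2+K)}{\sqrt s}\le\frac{5(k^2+K)L}{\sqrt s}\le\eta L .
\]
So some enumerated choice of pairs has $|F-\hat F|\le\eta L$ on all of $\cK_H$.

\paragraph{Step 4: conclusion.} Each call to Lemma~\ref{lem:dp} loses at most $\eta L$. For the choice above, $F(\hat U)\ge F(U^\circ)-3\eta L\ge F(U^\star)-5\eta L$. The matrix $V^\star$ is admissible in the second call, so
\[
\ell(\hat U\Sigma\hat V^\top)\ge a^2+F(\hat U)-\eta L\ge a^2+F(U^\star)-6\eta L\ge(1-10\eta)L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardsmall}}
\begin{proof}
Let $\omega=\max\{|A||B|:A\times B\subseteq\cP\}$. Given $\cP$ and an integer $K$ with $1\le K\le N^2$, deciding whether $\omega\ge K$ is the maximum edge biclique problem, which is NP-complete \citep{Peeters03}. Let $J$ be the indicator matrix of $\cP$, and set
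\[
\theta=1-\frac p2,\qquad\tau=\frac1{16N^3},\qquad\xi=\frac{\tau^4}9,\qquad t=\frac{\theta\xi}{2N},\qquad R=tJ,\qquad\epsilon=1,
\]
\[
T=1+t^2|\cP|+2t\sqrt K,\qquad g=\frac t{2N},\qquad\Lambda=2 .
\]
Feasible matrices have $\norm{\Delta}_F\le1$, and $\norm{J}_F\le N$. So $T$ and $L(R)$ are at most $(1+tN)^2\le\Lambda$.

If $\omega\ge K$, let $\Delta$ be the indicator matrix of an optimal $A\times B$, divided by $\sqrt\omega$. It has rank one and unit norm. Also $\ell(\Delta)=1+t^2|\cP|+2t\sqrt\omega\ge T$ and $\norm{R+\Delta}_\infty\le 1+tN\le2$. This is (Yes).

Now suppose that $\omega\le K-1$, and let $\Delta$ be optimal. By Theorem~\ref{thm:closed}, $2t\ip{J}{\Delta}+\norm{\Delta_{\cP}}_F^2\ge1$. Hence $\norm{\Delta_{\cP}}_F^2\ge1-2tN=1-\theta\xi$, and so $\norm{\Delta_{\cP^c}}_F^2\le\xi$. Let $\sigma=\sigma_1(\Delta)\le 1$, with unit singular vectors $u$ and $v$. By concavity of $x\mapsto x^\theta$,
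\[
1-\theta\xi\le\norm{\Delta}_F^2\le\sigma^{2-p}=(\sigma^2)^\theta\le1-\theta(1-\sigma^2).
\]
Thus $1-\sigma\le1-\sigma^2\le\xi$, and $\norm{\Delta-uv^\top}_F^2\le2-2\sigma\le2\xi$. Every unobserved entry therefore satisfies $|u_iv_j|\le\sqrt\xi+\sqrt{2\xi}\le\tau^2$.

It follows that $A=\{i:|u_i|>\tau\}$ and $B=\{j:|v_j|>\tau\}$ satisfy $A\times B\subseteq\cP$. Consequently,
\begin{align*}
\ip{J}{\Delta}&\le\sum_i|u_i|\sum_j|v_j|+N\sqrt{2\xi}
\le\big(\sqrt{|A|}+N\tau\big)\big(\sqrt{|B|}+N\tau\big)+N\tau^2\\
&\le\sqrt\omega+4N^2\tau\le\sqrt{K-1}+\frac1{4N}\le\sqrt K-\frac1{4N},
\end{align*}
where the last step uses $\sqrt K-\sqrt{K-1}\ge1/(2N)$. So $L(R)\le1+t^2|\cP|+2t\ip{J}{\Delta}\le T-g$. This is (No). Finally, $g/(2\Lambda)$ is a constant multiple of $\theta N^{-14}$.
\end{proof}

\section{Proofs of Section~\ref{sec:impl}: Implications}\label{app:impl}

\subsection{Proof of Theorem~\ref{thm:train}}
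\begin{proof}
Assume $X=X_{\cP}$. Since $L(R)\ge L(0)$, the model $Y=X$ is optimal for $\lambda=0$. For $\lambda>0$, the same inequality shows that a minimizer $Y^\star$ has $\norm{Y^\star}_F\le\norm{Y^\star}_1\le\norm{X}_1$. Let $\mathcal B$ be the Frobenius ball around $Y^\star$ of radius
\[
r=\frac\xi6\min\Big\{\epsilon,\frac{\epsilon^2}{\lambda\sqrt N}\Big\}.
\]
The function $\sqrt L$ is $1$-Lipschitz and at least $\epsilon$, and $\norm{\cdot}_1\le\sqrt N\norm{\cdot}_F$. Hence $\Phi_\lambda\le(1+\xi)\phi(\lambda)$ on $\mathcal B$.

Run the central-cut ellipsoid method \citep{GLS}, starting from the ball of radius $\norm{X}_1+r$ around $0$. At the center $Y_j$, compute an $\alpha$-attack $\Delta^{(j)}$ and define the convex function
\[
f_j(Y)=\norm{(X+\Delta^{(j)}-Y)_{\cP}}_F^2+\lambda\norm{Y}_1 .
\]
Then $f_j\le\Phi_\lambda$ everywhere, and $f_j(Y_j)\ge\alpha\Phi_\lambda(Y_j)$. Take a subgradient $S_j$ of $f_j$ at $Y_j$. Stop if $S_j=0$, and otherwise keep the half-space $\ip{S_j}{Y-Y_j}\le0$.

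After polynomially many steps, either the method has stopped or the ellipsoid has smaller volume than $\mathcal B$. In both cases, $\ip{S_j}{Y'-Y_j}\ge0$ for some $j$ and some $Y'\in\mathcal B$. For this $j$,
\[
f_j(Y_j)\le f_j(Y')\le\Phi_\lambda(Y')\le(1+\xi)\phi(\lambda).
\]
So the center with the smallest $f_j(Y_j)$ is $(1+\xi)/\alpha$-optimal. The last claim follows from Theorems~\ref{thm:convex} and~\ref{thm:ptas}, since $1/\max\{2/3,1-5\kappa\}\le\min\{3/2,1+8\kappa\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trainhard}}
\begin{proof}
Take an instance from the relevant reduction of Appendix~\ref{app:main}, and put $X=R$. The function $\phi$ is nondecreasing, and the model $Y=0$ shows that $\phi(\lambda)\le L(R)\le\Lambda$. In case (No), $\phi(4)\le T-g$. In case (Yes), let $Z=R+\Delta$. This matrix is supported on $\cP$ and has $\norm{Z}_\infty\le2$. For every $Y$,
\[
\Phi_4(Y)\ge\norm{Z-Y_{\cP}}_F^2+4\norm{Y}_1\ge\norm{Z}_F^2-2\ip{Z}{Y}+4\norm{Y}_1\ge T .
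\]
So $\phi(4)\ge T$.

Let $r=\lceil16\norm{X}_1/g\rceil$, $h=4/r$ and $\eta=g/(4r\Lambda)$. For each $j\in[r]$, let $Y_j$ be a $(1+\eta)$-optimal model for $\lambda=jh$. Then, for all $\lambda\ge0$,
\[
\phi(\lambda)\le\Phi_\lambda(Y_j)\le\phi(jh)+\eta\Lambda+(\lambda-jh)\norm{Y_j}_1 .
\]
Taking $\lambda=(j\pm1)h$ gives
\[
\phi((j+1)h)-\phi(jh)-\eta\Lambda\;\le\;h\norm{Y_j}_1\;\le\;\phi(jh)-\phi((j-1)h)+\eta\Lambda .
\]
By Theorem~\ref{thm:closed}, $\phi(0)=\epsilon^2\nu^\kappa$. So we can compute $S=\phi(0)+h\sum_{j=1}^r\norm{Y_j}_1$ from the models alone. The model $Y=X$ shows that $\phi(h)-\phi(0)\le h\norm{X}_1\le g/4$. Summing the last display over $j$, and using $r\eta\Lambda=g/4$ and $\phi(4+h)\ge\phi(4)$, we obtain
\[
\phi(4)-g/2\le S\le\phi(4)+g/4 .
\]
Thus $S\ge T-g/2$ in case (Yes) and $S\le T-3g/4$ in case (No).

For $p>2$, we have $\norm{X}_1=2td\le tm$ and $g=t\gamma m/2$. So $r\le\lceil32/\gamma\rceil$, and $\eta=\gamma^2\kappa/(64r)\ge c_1\kappa$ for an absolute constant $c_1>0$. For $p<2$, we have $\norm{X}_1\le tN^{3/2}$ and $g=t/(2N)$. So $r$ and $1/\eta$ are bounded by polynomials in $N$.
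\end{proof}

\end{document}
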